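# The Cost of Not Knowing the Attacker's Price in Control and Scheduling under Denial-of-Service Attacks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game of Lu and Quevedo, in which a remote LQG controller pays to request state estimates and an attacker pays to lower the reception probability from $\lambda$ to $\lambda_a$. We ask what the controller can guarantee on long-run average if it knows only a compact interval containing the price of an attack. The plant and the probabilities $0<\lambda_a<\lambda<1$ are known and satisfy the usual mean-square stability condition. We show that the value of the game can be nonconvex in the price, and that in this case no learning rule attains it for all prices. We then determine the order of the worst-case loss, measuring cost in excess of the LQG cost over an ideal link. For every plant and interval, a single policy stays within a factor $800(\lambda/\lambda_a)^{1/3}$ of the value at all prices. As $\lambda/\lambda_a\to\infty$, suitable transport-delay plants and intervals force every policy to lose a factor $(1/3-o(1))(\lambda/\lambda_a)^{1/3}$.

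## 1 Introduction

Control loops closed over wireless links are exposed to denial-of-service (DoS) attacks. Since both transmitting and jamming consume resources, the defence is often designed through a game. Li *et al.* [2] considered players with energy budgets. Ding *et al.* [3] charged both players for their power and proved existence and partial monotonicity of a stationary equilibrium. A later work [4] hides the acknowledgments from the attacker. Zhang and Vasconcelos [5] studied one-shot estimation with transmission and jamming costs, and Wang *et al.* [6] co-designed control and transmission power under DoS attacks.

Lu and Quevedo [1] let the controller act as the scheduler. They showed that control and scheduling then separate, and computed an approximate equilibrium by Nash Q-learning. Their algorithm does not need the reception probabilities, but its stage cost contains the price $c_a$ of an attack. This price expresses a preference of the adversary, and the defender cannot measure it.

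In this work, we ask whether the controller needs to know $c_a$. One might expect that it does not, because it can estimate how often it is jammed and adapt. The difficulty is that the attack frequency depends on the schedule. By delaying its requests, the controller can draw the attacker into jamming more often, and whether this pays depends on the price.

The general tool for unknown payoffs is Blackwell's approachability [7], which underlies repeated games with incomplete information [8]. Shimkin and Shwartz [9] extended it to Markov games with a recurrent state, and Yu *et al.* [10] gave finite-sample results for finite episodic Markov games with observed actions. Mannor and Shimkin [11] showed that the best-response envelope of a Markov game need not be attainable. These works supply criteria and algorithms, but do not determine the size of the loss in a given class of games. To our knowledge, neither its existence nor its size has been studied for the game of [1].

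We make three contributions.

1. We reduce the untruncated average-cost game with a known price to a scalar recursion with an explicit optimal schedule (Theorem 4).
2. We characterize the guarantees available without knowing the price or observing the attacks (Theorem 5). This step adapts approachability to unbounded costs and hidden attacks.
3. Our main result is that the optimal competitive ratio, in the worst case over plants and price intervals, has order $(\lambda/\lambda_a)^{1/3}$ (Theorem 6).

Section 2 states the model. Sections 3 and 4 treat known and unknown prices. Section 5 gives an exactly solved example, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Problem formulation

### 2.1 System model

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+w'_k,$$
with independent zero-mean white Gaussian noises of covariances $Q>0$ and $R>0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

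A sensor that knows the past inputs runs a steady-state Kalman filter, with estimate $\hat x^s_k$ and error covariance $\bar P$. In slot $k$ the controller may request this estimate ($\nu_k=1$) over a reliable link. The reply crosses a lossy link, and $\gamma_k\in\{0,1\}$ indicates its reception.

### 2.2 State estimation

If $\gamma_k=1$, set $\hat x_k=\hat x^s_k$ and $\tau_k=0$. Otherwise set $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ and $\tau_k=\tau_{k-1}+1$. We call $\tau_k$ the holding time and start from $\tau_{-1}=0$, $\hat x_{-1}=\hat x^s_{-1}=0$, $u_{-1}=0$. Put $f(X)=AXA^\top+Q$ and $\Sigma=f(\bar P)-\bar P\ge0$.

### 2.3 Model of the adversary

The attacker overhears the past values of $\gamma$ and chooses $a_k\in\{0,1\}$ simultaneously with $\nu_k$. A requested packet arrives with probability $\lambda$ if $a_k=0$ and $\lambda_a$ if $a_k=1$. The controller does not observe $a_k$. Both players may use their whole history and randomize privately. The random numbers of the players and the channel are independent of each other and of the plant noise. As in [1], we assume throughout that
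$$0<\lambda_a<\lambda<1,\qquad (1-\lambda_a)\rho(A)^2<1, \tag{1}$$
where $\rho(A)$ is the spectral radius.

For weights $W,U>0$, let $S$ be the stabilizing solution of the control Riccati equation. Put $\Omega=B^\top SB+U$, $L=\Omega^{-1}B^\top SA$ and $M=L^\top\Omega L$. The controller minimizes, and the attacker maximizes, the long-run value of
$$J_K=\frac1K\,\mathbb E\Big[\sum_{k<K}\big(x_k^\top Wx_k+u_k^\top Uu_k+c_s\nu_k-c_aa_k\big)+x_K^\top Sx_K\Big].$$
This is the cost of [1] with the stationary terminal weight. We take $c_s>0$ and choose the unit of cost so that $c_s=1$. Define
$$\kappa=\frac{c_a}{\lambda-\lambda_a},\qquad \Lambda=\frac{\lambda}{\lambda_a}.$$
We call $\kappa$ the *price* and write $J_K(\kappa)$. Finally, let
$$J^\circ=\operatorname{tr}(SQ)+\operatorname{tr}(M\bar P),\qquad g(\tau)=\sum_{j<\tau}\operatorname{tr}\big(MA^j\Sigma (A^j)^\top\big).$$
Here $J^\circ$ is the LQG cost over an ideal link. The function $g$ is nondecreasing with $g(0)=0$, and $\sum_\tau(1-\lambda_a)^\tau g(\tau)<\infty$ by (1).

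We use the separation property of [1] in the following form.

**Lemma 1.** *For all policies,*
$$J_K-J^\circ\ \ge\ \frac1K\,\mathbb E\Big[x_0^\top Sx_0+\sum_{k<K}\big(g(\tau_k)+\nu_k-c_aa_k\big)\Big], \tag{2}$$
*with equality if $u_k=-L\hat x_k$.*

**Proof.** See Appendix A. ∎

The sum in (2) lies between $X_K$ and $X_{K+1}+c_a$, where
$$X_K=\sum_{k<K}\big(g(\tau_{k-1})+\nu_k-c_aa_k\big).$$
It therefore suffices to bound $\mathbb EX_K$.

## 3 Co-design for a known price

### 3.1 A scalar recursion

For $\kappa\ge0$ and $h\in\mathbb R$, define
$$F_\kappa(h)=\min_{s\in[\lambda_a,\lambda]}\big\{(sh-1)_++\kappa(\lambda-s)\big\}. \tag{3}$$
This is the controller's gain in one slot when a reception is worth $h$. The function $F_\kappa$ is nondecreasing and $\lambda$-Lipschitz, and it vanishes for $h\le1/\lambda$. Hence $\psi_\kappa(h)=h-F_\kappa(h)$ is an increasing, 1-Lipschitz bijection of $\mathbb R$.

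**Lemma 2.** *Let $h,h',\kappa,\kappa'\ge0$ and $\alpha\in[0,1]$.*

- (a) $F_{\kappa+\kappa'}(h+h')\ge F_\kappa(h)+F_{\kappa'}(h')$.
- (b) $F_{\alpha\kappa+(1-\alpha)\kappa'}(\alpha h+(1-\alpha)h')\ge\alpha F_\kappa(h)+(1-\alpha)F_{\kappa'}(h')-1$.
- (c) $F_\kappa(h)\le(\lambda h-1)_+$, *with equality if* $h\le\max\{\kappa,1/\lambda\}$.
- (d) *If $h\ge\kappa$ and $h>0$, then* $F_\kappa(h)\ge\kappa(\lambda-1/h)$, *with equality if also* $1/\lambda\le h\le1/\lambda_a$.
- (e) $F_0(h)=(\lambda_ah-1)_+$ *and* $0\le F_{\kappa+\kappa'}(h)-F_\kappa(h)\le\lambda\kappa'$.

**Proof.** For $x,y\ge0$ we have $(x+y-1)_+\ge(x-1)_++(y-1)_+$ and $x-1\le(x-1)_+\le x$. These give (a) and (b).

For (c), take $s=\lambda$. If $h\le\kappa$, the bracket in (3) is at least $(sh-1)_++h(\lambda-s)\ge(\lambda h-1)_+$.

For (d), use $(sh-1)_+\ge\kappa(s-1/h)$, and take $s=1/h$ for equality. Item (e) is immediate. ∎

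The *trajectory* of $(\kappa,v)$ is the unique sequence with $h_0=0$ and
$$h_{\tau+1}-h_\tau=v-g(\tau)+F_\kappa(h_{\tau+1}). \tag{4}$$
A sequence satisfying (4) with $\le$ on some range of indices is a *subsolution* there. With $\ge$ it is a *supersolution*. Since $\psi_\kappa$ is increasing, a subsolution that starts below the trajectory stays below it, and a supersolution that starts above it stays above.

Call $v$ *feasible* for $\kappa$ if the trajectory is nonnegative.

**Lemma 3.** *A trajectory is either nondecreasing or tends to $-\infty$. The feasible values form an interval $[V(\kappa),\infty)$ with $0\le V(\kappa)<\infty$. Moreover, for nonnegative prices and $\theta\in[0,1]$,*
$$0\le V(\kappa)-V(\kappa+\kappa')\le\lambda\kappa', \tag{5}$$
$$V(\theta\kappa_1+(1-\theta)\kappa_2)\le\theta V(\kappa_1)+(1-\theta)V(\kappa_2)+1. \tag{6}$$

**Proof.** Since $g$ is nondecreasing,
$$\psi_\kappa(h_{\tau+2})-\psi_\kappa(h_{\tau+1})\le h_{\tau+1}-h_\tau.$$
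So any decrease is followed by a decrease at least as large. This proves the first claim.

Each $h_\tau$ is continuous and nondecreasing in $v$, and negative values of $v$ are infeasible. By Lemma 2(e), the nonnegative sequence $\sum_j(1-\lambda_a)^j(g(\tau+j)-g(j))$ is a subsolution for $v=1+\lambda_a\sum_j(1-\lambda_a)^jg(j)$. This proves the second claim.

Using feasible trajectories as subsolutions, Lemma 2(e) gives (5). Using their convex combinations, Lemma 2(b) gives (6). ∎

### 3.2 The value of the game

Define the request probability
$$p_\kappa(h)=\begin{cases}0,&h\le1/\lambda,\\ \min\{1,\kappa/h\},&1/\lambda<h<1/\lambda_a,\\ 1,&h\ge1/\lambda_a.\end{cases}$$
By (3) and Lemma 2(c),(d), the choice $p=p_\kappa(h)$ satisfies
$$p(sh-1)+\kappa(\lambda-s)\mathbf 1\{p>0\}\ \ge\ F_\kappa(h)\qquad\text{for all }s\in[\lambda_a,\lambda]. \tag{7}$$
Let $h^\kappa$ be the trajectory of $(\kappa,V(\kappa))$. The *$\kappa$-schedule* makes a request with probability $p_\kappa(h^\kappa_{\tau+1})$ when $\tau_{k-1}=\tau$.

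**Theorem 4.** *The game with price $\kappa\geq 0$ has value $J^\circ+V(\kappa)$. More precisely:*

- (a) *The $\kappa$-schedule with $u_k=-L\hat x_k$ ensures $J_K\le J^\circ+V(\kappa)+O(1/K)$ against every attacker.*
- (b) *For each $v<V(\kappa)$, some attacker ensures $J_K\ge J^\circ+v-O(1/K)$ against every controller.*

**Proof.** Let $\mathcal F_k$ be the entire past before slot $k$. Given $\mathcal F_k$, the actions $\nu_k$ and $a_k$ are independent. Put
$$p_k=\mathbb E[\nu_k\mid\mathcal F_k],\qquad s_k=\lambda-(\lambda-\lambda_a)\mathbb E[a_k\mid\mathcal F_k].$$
Then $\mathbb E[c_aa_k\mid\mathcal F_k]=\kappa(\lambda-s_k)$. For the trajectory $h$ of $(\kappa,v)$ and $\tau=\tau_{k-1}$, equation (4) gives
$$\mathbb E\big[g(\tau)+\nu_k+h_{\tau_k}-h_\tau\mid\mathcal F_k\big]=v+F_\kappa(h_{\tau+1})-p_k(s_kh_{\tau+1}-1). \tag{8}$$

For (a), apply (7) and sum over $k$. Since $h^\kappa\ge0$, we obtain $\mathbb EX_K\le KV(\kappa)$.

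For (b), let the attacker randomize so that $s_k$ minimizes (3) at $h_{\tau+1}$. The right side of (8) is then at least $v+\kappa(\lambda-s_k)$. Hence $\mathbb EX_K\ge Kv-\sup_\tau h_\tau$, and the supremum is finite by Lemma 3. ∎

**Remark 1.** If $\kappa\ge1/\lambda_a$, the $\kappa$-schedule is a threshold rule, the structure observed numerically in [1]. For smaller prices, the request probability can decrease with the holding time before it returns to one.

## 4 Co-design for an unknown price

### 4.1 Attainable guarantees

Suppose that the controller knows only that $\kappa$ lies in a compact interval $I\subset(0,\infty)$. Call $\Phi:I\to\mathbb R$ *attainable* if a single controller policy satisfies
$$\limsup_{K\to\infty}J_K(\kappa)\le J^\circ+\Phi(\kappa)$$
for every $\kappa\in I$ and every attacker.

**Theorem 5.** *The function $\Phi$ is attainable if and only if*
$$V(\theta\kappa_1+(1-\theta)\kappa_2)\le\theta\Phi(\kappa_1)+(1-\theta)\Phi(\kappa_2) \tag{9}$$
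*for all $\kappa_1,\kappa_2\in I$ and $\theta\in[0,1]$. In that case, one policy achieves $J_K(\kappa)\le J^\circ+\Phi(\kappa)+O(K^{-1/2})$, uniformly over $\kappa\in I$ and over attackers.*

**Proof.** For fixed policies, $J_K(\kappa)$ is affine in $\kappa$. A policy attaining $\Phi$ therefore guarantees the right side of (9) at the intermediate price. Theorem 4(b) then gives (9). The converse is proved in Appendix B. ∎

Thus $V$ itself is attainable exactly when it is convex on $I$. The necessity proof also applies to a controller that observes all past attacks.

By (6), $V+1$ is always attainable, so ignorance never costs more than one request per slot. When requests are expensive and rare, however, one request per slot is far more than $V$.

### 4.2 The cube-root law

The *optimal competitive ratio* is
$$r^\star=\inf\{r\ge1:\ rV\text{ is attainable on }I\}.$$

**Theorem 6.** *Assume (1).*

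- (a) *For every plant, all weights and every compact interval $I\subset(0,\infty)$,*
$$r^\star\le800\,\Lambda^{1/3}.$$
- (b) *For all $0<\lambda_a<\lambda<1$, there are a plant, weights and an interval $I=[\kappa_1,\kappa_2]$ such that*
$$r^\star\ge\big(\tfrac13-o(1)\big)\Lambda^{1/3},\qquad \kappa_2/\kappa_1=1+O(\Lambda^{-1/3}).$$
*The error terms depend only on $\Lambda$ and refer to $\Lambda\to\infty$.*

**Proof.** See Appendices C and D. ∎

By (b), even a vanishing relative uncertainty about the price can cost an unbounded factor.

The plant in (b) is a long delay line whose disturbance is measured upstream. Missing data are harmless for $m$ slots and then cost $G$ per slot. Intuitively, if an attack costs slightly less than $G$, the attacker can afford to keep the link down, and the controller must request early. If it costs slightly more, the controller can outwait the attacker. The value drops abruptly between these two regimes, and no convex function can follow it.

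**Remark 2.** Neither the subtraction of $J^\circ$ nor the stability of the delay line is essential. Appendix D shows that $J^\circ$ can be made arbitrarily small and that an unstable mode can be added.

## 5 Numerical example

Take $\lambda=0.95$ and $\lambda_a=0.5$, which lie in the range simulated in [1]. Use the three-state delay line of Appendix D with $g(0)=g(1)=0$ and $g(\tau)=6$ for $\tau\ge2$. For $c_a\ge1$ and $h\ge0$,
$$F_\kappa(h)=\min\{(0.95h-1)_+,\ 0.5h-1+c_a\}.$$
The value is determined by (4) and $V+F_\kappa(h_2)=6$. The following entries are exact and can be checked by substitution.

| $c_a$ | $27/20$ | $2$ | $46/19$ | $5/2$ | $3$ |
|---|---|---|---|---|---|
| $V$ | $23/20$ | $12/11$ | $20/19$ | $1$ | $2/3$ |
| $h_1$ | $3$ | $20/11$ | $20/19$ | $1$ | $2/3$ |
| $h_2$ | $9$ | $86/11$ | $134/19$ | $7$ | $20/3$ |

The middle price is the combination of the two outer prices with $\theta=20/57$. The same combination of the outer values is $143/171$. By Theorem 5, $r^\star\ge180/143$ on this interval. Every controller therefore loses more than 25% at some price, however long it learns.

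The source of the nonconvexity is visible in the policies. At both $c_a=2$ and $c_a=5/2$, the attacker jams exactly when $\tau_{k-1}\ge1$. At $c_a=2$, the controller always requests, and $1/11$ of the slots are jammed. At $c_a=5/2$, it waits one slot after each reception, and $2/3$ of the slots are jammed. The higher price thus produces more than seven times as many attacks.

## 6 Conclusions

In the control and scheduling game of [1], learning cannot in general replace knowledge of the attacker's price. The attainable guarantees are those that dominate a convex majorant of the value, and the worst-case loss has order $(\lambda/\lambda_a)^{1/3}$. We have not optimized the constants, and the lower bound uses plants whose dimension grows with $\lambda/\lambda_a$. The sharp constant and the worst case in a fixed dimension remain open.

## Appendix A. Proof of Lemma 1

We may assume that the inputs are square integrable, since otherwise $J_K=\infty$. Completing squares, the quadratic part of $KJ_K$ equals
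$$\mathbb E\,x_0^\top Sx_0+K\operatorname{tr}(SQ)+\sum_{k<K}\mathbb E\|u_k+Lx_k\|_\Omega^2.$$
The filter corrections $\omega_k=\hat x^s_k-A\hat x^s_{k-1}-Bu_{k-1}$ are i.i.d. $\mathcal N(0,\Sigma)$. On the event $\{\tau_k=\tau\}$,
$$x_k-\hat x_k=(x_k-\hat x_k^s)+\sum_{j<\tau}A^j\omega_{k-j}.$$
This event, and the values of $u_k$ and $\hat x_k$ on it, are determined by the $\omega_i$ with $i\le k-\tau$ and by the random numbers of the players and the channel. The right side above is independent of these variables, with mean zero and covariance $f^\tau(\bar P)$. Hence
$$\mathbb E\|u_k+Lx_k\|_\Omega^2=\mathbb E\|u_k+L\hat x_k\|_\Omega^2+\operatorname{tr}(M\bar P)+\mathbb Eg(\tau_k).\qquad∎$$

## Appendix B. Sufficiency in Theorem 5

The policy is updated at a recurrent state as in [9]. It uses online gradient descent as in [10,12] and importance weighting as in [13].

Let $\Phi_0$ be the convex envelope of $\Phi$ on $I$. In one dimension it is the infimum over two-point combinations, so $\Phi_0\ge V$ by (9). The function
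$$\bar\Phi(\kappa)=\inf_{\kappa'\in I}\{\Phi_0(\kappa')+\lambda|\kappa-\kappa'|\}$$
is convex and $\lambda$-Lipschitz. By (5), $V\le\bar\Phi\le\Phi$ on $I$. Write $\bar\Phi'$ for its right derivative.

**Cycle lengths.** A *cycle* is a block of slots ending with a reception. Let $\bar\kappa=\max I$.

If $h^{\bar\kappa}_\tau\le1/\lambda$ for all $\tau$, this sequence solves (4) with $v=V(\bar\kappa)$ at every price. Then $V$ is constant on $I$, and never requesting attains it.

Otherwise, let $n_0$ be the first index with $h^{\bar\kappa}_{n_0}>1/\lambda$. Then $\sum_{j<n_0}(V(\bar\kappa)-g(j))>1/\lambda$. Since $V(\kappa)\ge V(\bar\kappa)$ and $F_\kappa\ge0$, we have $h^\kappa_\tau>1/\lambda$ for all $\kappa\in I$ and $\tau\ge n_0$.

Every positive request probability is at least $p_{\min}=\min\{1,\lambda_a\min I\}$. Hence, under any $\kappa$-schedule with $\kappa\in I$ and any attacker, the cycle length is stochastically dominated by $n_0$ plus a geometric variable of parameter $\lambda_ap_{\min}$.

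**The policy.** Apply $u_k=-L\hat x_k$. In cycle $i$ use the $\kappa^{(i)}$-schedule, starting from any $\kappa^{(1)}\in I$. Compute $\zeta_k=\nu_k(\lambda-\gamma_k)/p_k$, with $\zeta_k=0$ if $p_k=0$. At the end of the cycle, set
$$\kappa^{(i+1)}=\Pi_I\big(\kappa^{(i)}-\Gamma_i/\sqrt i\big),\qquad \Gamma_i=\sum_{k\in\text{cycle }i}\big(\bar\Phi'(\kappa^{(i)})+\zeta_k\big),$$
where $\Pi_I$ is the projection onto $I$.

**Analysis.** Let $\tilde\kappa_k$ be the price in use in slot $k$. We have $\mathbb E[\zeta_k\mid\mathcal F_k]=(\lambda-s_k)\mathbf 1\{p_k>0\}$. The price changes only at holding time zero, where all trajectories vanish. So (7) and (8) telescope to
$$\mathbb E\sum_{k<K}\big(g(\tau_{k-1})+\nu_k\big)\le\mathbb E\sum_{k<K}\big(\bar\Phi(\tilde\kappa_k)+\tilde\kappa_k\zeta_k\big). \tag{10}$$

Let $n\le K$ be the number of cycles begun, and truncate $\Gamma_n$ at the horizon. For arbitrary real $\Gamma_i$ and every $\kappa\in I$, projected gradient descent satisfies [14]
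$$\sum_{i\le n}\Gamma_i(\kappa^{(i)}-\kappa)\le\tfrac12|I|^2\sqrt n+\tfrac12\sum_{i\le n}\Gamma_i^2/\sqrt i.$$
Here $|\Gamma_i|$ is at most $1+1/p_{\min}$ times the cycle length. The right side therefore has expectation $O(\sqrt K)$.

By convexity, the right side of (10) is thus at most
$$K\bar\Phi(\kappa)+\kappa\sum_{k<K}\mathbb E\zeta_k+O(\sqrt K).$$
Since $\kappa\,\mathbb E\zeta_k\le c_a\mathbb Ea_k$, we obtain $\mathbb EX_K\le K\Phi(\kappa)+O(\sqrt K)$. ∎

## Appendix C. Proof of Theorem 6(a)

Put $r=800\Lambda^{1/3}$ and $D=120$. Fix $\kappa_1<\kappa_2$ and $\theta\in(0,1)$, and write
$$\kappa=\theta\kappa_1+(1-\theta)\kappa_2,\quad v_i=V(\kappa_i),\quad \bar v=\theta v_1+(1-\theta)v_2,\quad v=r\bar v.$$
By Theorem 5, it suffices to prove $V(\kappa)\le v$. If $v_2=0$, then (4) forces $g\equiv0$ and hence $V\equiv0$. So let $v_2>0$, and suppose that $v<V(\kappa)$.

Let $h$, $Y$ and $Z$ be the trajectories of $(\kappa,v)$, $(\kappa_1,v_1)$ and $(\kappa_2,v_2)$. The last two are nonnegative and nondecreasing. We show that $h$ eventually dominates a nonnegative subsolution for $(\kappa,v)$. This contradicts $h_\tau\to-\infty$.

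**Step 1: consequences of $v<V(\kappa)$.** Put $d_1=\kappa-\kappa_1$ and $d_2=\kappa_2-\kappa$, so that $\theta d_1=(1-\theta)d_2$.

Monotonicity of $V$ gives $v<v_1$, hence $\theta<1/r$. Inequality (6) gives $v<\bar v+1$, hence $v<2$ and $v_2\le\bar v<2/r$. Inequality (5) gives $\lambda d_2>v-v_2\ge(r-1)\theta v_1$. Therefore
$$\lambda d_1\ge rv_1/2\ge rv/2,\qquad d_2\le2d_1/r,\qquad v_1+\lambda\kappa_1\le\lambda\kappa. \tag{11}$$
Let $m=\lfloor1/(\lambda v_2)\rfloor$. Then $m\ge1/(2\lambda v_2)$, so
$$\lambda mv\ge r/2,\qquad\lambda m\ge r/4. \tag{12}$$
By comparison, $Z_\tau\le\tau v_2\le1/\lambda$ for $\tau\le m$. Since $Z$ is nondecreasing, (4) gives
$$g(\tau)\le v_2\le v/2\qquad(\tau<m). \tag{13}$$

**Step 2: $h$ gains a lead over $Z$.** Put $\beta=1/(1-\lambda)$. Let $j_0\ge0$ be the largest integer with $\beta^{j_0}/\lambda\le\max\{1/\lambda,\kappa/2\}$, and let $n=m+j_0$. We claim that
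$$h_n\ge Z_n+E,\qquad\text{where } E=\lambda\kappa m/8. \tag{14}$$

By Lemma 2(c) and $v_2\le1$, comparison gives $Z_{m+j}\le\beta^j/\lambda$. So $Z_\tau\le\max\{1/\lambda,\kappa/2\}$ for $\tau\le n$, and on this range $F_{\kappa_2}(Z_\tau)=F_{\kappa/2}(Z_\tau)$.

Define an increasing sequence by $z_0=0$ and
$$z_{\tau+1}-z_\tau=v/2+F_{\kappa/2}(z_{\tau+1}).$$
By Lemma 2(a), $Z+z$ is a subsolution for $(\kappa,v)$ up to index $n$. It remains to show $z_n\ge E$.

Let $t_0=\lceil4/(\lambda v)\rceil$. Then $z_{t_0}\ge2/\lambda$, and $t_0+1\le8/(\lambda v)\le m/2$ by (12). For $\tau\ge t_0$, as long as $z_{\tau+1}\le\kappa/2$, Lemma 2(c) gives
$$z_{\tau+1}-1/\lambda\ge\beta(z_\tau-1/\lambda).$$
By the choice of $j_0$, it follows that $z_{t_0+j_0+1}\ge\kappa/2$. By Lemma 2(d), each later increment is at least $\lambda\kappa/4$. There are $m-t_0-1\ge m/2$ such increments up to index $n$. This proves (14).

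**Step 3: three cases.**

*Case 1: $\lambda d_1\le D$ and $\lambda_a m\lambda\kappa\le D$.* Here we show that $h$ overtakes $Y$. Put $H=D/\lambda$. By Lemma 2(a),(d),
$$F_\kappa(b)\ge F_{\kappa_1}(Y_j)+\lambda d_1/2\qquad\text{whenever }b\ge Y_j+H. \tag{15}$$
Let $t=\lceil2H/v\rceil\le3H/v$ and $N=\lfloor m/D\rfloor\ge m/(2D)$. By (11), (12) and the case assumption,
$$\frac{Nd_1}{t\kappa}\ge\frac m{2D}\cdot\frac{rv}{2\lambda}\cdot\frac{\lambda v}{3D}\cdot\frac{\lambda_a\lambda m}D=\frac{r(\lambda mv)^2}{12D^3\Lambda}\ge\frac{r^3}{48D^3\Lambda}>5.$$
This is where the cube root enters. Since $d_1\le\kappa$, we get $t<N$ and $(N-t)d_1\ge4t\kappa$.

By (13), $h_t\ge H$. By (13), (15) and $v_1\le\lambda d_1/4$, the sequence
$$b_{t+j}=Y_j+H+j\lambda d_1/4,\qquad0\le j\le N-t,$$
is a subsolution. Hence $h_N\ge Y_{N-t}+H+t\lambda\kappa$.

Next, $N\lambda\kappa\le1/\lambda_a$. By Lemma 2(e) and (11), the sequence $\tau\lambda\kappa$ is a supersolution for $(\kappa_1,v_1)$ up to index $N$. On this range, therefore, $Y_\tau\le1/\lambda_a$ and the increments of $Y$ are at most $\lambda\kappa$. It follows that $h_N\ge Y_N+H$.

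By (15), $Y+H$ is a subsolution at all indices. This gives the contradiction.

*Case 2: $\lambda_am\lambda\kappa>D$, and either $\lambda d_1\le D$ or $\lambda_am\ge1$.* Now $\lambda_aE>15$. By (11), the first alternative gives $\lambda d_2\le2D/r<1$, and the second gives $\lambda d_2\le2\lambda\kappa/r\le16\lambda_aE/r$. In both, $\lambda_aE\ge1+\lambda d_2$. By Lemma 2(a),(e),
$$F_\kappa(Z_\tau+E)\ge F_{\kappa_2}(Z_\tau)-\lambda d_2+\lambda_aE-1\ge F_{\kappa_2}(Z_\tau).$$
So $Z+E$ is a subsolution, and (14) gives the contradiction.

*Case 3: $\lambda d_1>D$ and $\lambda_am<1$.* Put $\sigma=3/\lambda$ and $\alpha=\theta+\sigma/(\kappa_2-\kappa_1)$. Then
$$\alpha\kappa_1+(1-\alpha)\kappa_2=\kappa-\sigma,\qquad\alpha\le\frac1r+\frac3D,\qquad\alpha v_1\le\bar v+\frac6r\le1.$$
Let $b=\alpha Y+(1-\alpha)Z+\sigma$. Since $F_\sigma(\sigma)=2$, Lemma 2(a),(b) gives
$$F_\kappa(b_\tau)\ge\alpha F_{\kappa_1}(Y_\tau)+(1-\alpha)F_{\kappa_2}(Z_\tau)+1.$$
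So $b$ is a subsolution. By (14), it suffices to show $\alpha Y_n+\sigma\le E$.

Lemma 2(c) gives $Y_{\tau+1}+v_1/\lambda\le\beta(Y_\tau+v_1/\lambda)$. As $\lambda\kappa>2$, this yields $Y_{j_0}\le v_1\kappa/2$. For the remaining $m$ steps, Lemma 2(e) and (11) give $(1-\lambda_a)Y_{\tau+1}\le Y_\tau+\lambda\kappa$. Since $(1-\lambda_a)^{-m}\le(1-1/m)^{-m}\le4$,
$$Y_n\le2v_1\kappa+4m\lambda\kappa.$$
Using $\sigma\le\kappa$ and (12), we conclude that
$$\alpha Y_n+\sigma\le3\kappa+4\alpha m\lambda\kappa\le m\lambda\kappa\Big(\frac{16}r+\frac{12}D\Big)\le E.$$

The three cases are exhaustive, because $\lambda d_1>D$ and $\lambda_am\ge1$ together imply $\lambda_am\lambda\kappa>D$. ∎

## Appendix D. Proof of Theorem 6(b)

**The plant.** Let $e_1,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+1}$. Set $Ae_i=e_{i+1}$ for $i\le m$, $Ae_{m+1}=0$, $B=e_{m+1}$ and $C=e_1^\top$. For $\varepsilon,\mu>0$, take
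$$Q=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon),\qquad W=\operatorname{diag}(\varepsilon,\dots,\varepsilon,\mu),\qquad R=U=\varepsilon.$$
Since $A$ is nilpotent, all standing assumptions hold.

From $Ae_{m+1}=0$ we get $Se_{m+1}=\mu e_{m+1}$, so $M=\mu^2(\mu+\varepsilon)^{-1}e_me_m^\top$. From $A^\top e_1=0$ we get $f(\bar P)e_1=e_1$, so $\Sigma=(1+\varepsilon)^{-1}e_1e_1^\top$. Thus
$$g(\tau)=G\,\mathbf 1\{\tau\ge m\},\qquad G=\frac{\mu^2}{(\mu+\varepsilon)(1+\varepsilon)}.$$
Any $G>0$ can be obtained by choosing $\mu$.

For this $g$, a value $v>0$ is feasible if and only if
$$v+F_\kappa(h_m)\ge G. \tag{16}$$
Indeed, under (16) the constant sequence $h_m$ is a subsolution from index $m$ on. If (16) fails, then $h_{m+1}<h_m$.

**Scaling.** Write
$$v=\frac{\hat v}{\lambda m},\qquad G=\frac{\hat G}{\lambda m},\qquad\kappa=\frac{\hat\kappa}{\lambda^2m},\qquad\xi_\tau=\lambda h_\tau.$$
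We fix $\lambda$, $\lambda_a$ and the hatted quantities, and then take $m$ large. In particular $\kappa\le1/\lambda$, so Lemma 2(d) gives, for $\xi>0$,
$$\lambda mF_\kappa(\xi/\lambda)\ge\hat\kappa(1-1/\xi)_+,\quad\text{with equality if }\xi\le\Lambda. \tag{17}$$

Consider the implicit Euler scheme with step $1/m$ for
$$\dot\xi=\hat v+\hat\kappa\big(1-1/\max\{\xi,1\}\big),\qquad\xi(0)=0.$$
The right side is Lipschitz, so the scheme converges on $[0,1]$. By (4) and (17), $(\xi_\tau)_{\tau\le m}$ dominates the scheme, and the two coincide while the scheme is at most $\Lambda$.

The solution of the differential equation reaches $X\ge1$ at time
$$T(X)=\frac1{\hat v}+\int_1^X\frac{x\,dx}{\hat vx+\hat\kappa(x-1)}.$$
Hence, for large $m$, $T(X)<1$ implies $\xi_m\ge X$, and $T(\Lambda)>1$ implies $\xi_m\le\Lambda$.

For $\hat v\ge1$, the integrand lies between $1/(\hat v+\hat\kappa)$ and $1/\hat\kappa+1/(1+\hat\kappa(x-1))$. Therefore
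$$\frac1{\hat v}+\frac{X-1}{\hat v+\hat\kappa}\ \le\ T(X)\ \le\ \frac1{\hat v}+\frac{X+\log(1+\hat\kappa X)}{\hat\kappa}. \tag{18}$$

**Three prices.** Let $q=\Lambda^{1/3}/2$ be large, and set $\hat G=\Lambda(1+1/q)$.

*Low price.* Take $\hat\kappa_1=\Lambda(1+1/(2q))$ and $\hat v_1=2q+2\sqrt q$. By (18),
$$T(\Lambda+1)\le1-\tfrac12q^{-3/2}+O(q^{-2})<1.$$
So $F_{\kappa_1}(h_m)\ge\lambda_ah_m-1\ge1/\Lambda$, which exceeds $G$ for large $m$. By (16), $\lambda mV(\kappa_1)\le\hat v_1$.

*High price.* Take $\hat\kappa_2=\hat G+4\sqrt q\le2\Lambda$, $\hat v_2=1+q^{-1/2}$ and $X=\Lambda/(2\sqrt q)$. By (18),
$$T(X)\le1-\tfrac12q^{-1/2}+O(q^{-1})<1.$$
Also $\hat\kappa_2(1-1/X)\ge\hat G$. By (16) and (17), $\lambda mV(\kappa_2)\le\hat v_2$.

*Middle price.* Take $\hat\kappa=\hat G-q$ and $\hat v=q$. Since $\Lambda>q^2$, (18) gives
$$T(\Lambda)\ge\frac1q+\frac{1-1/\Lambda}{1+1/q}>1.$$
So $\xi_m\le\Lambda$, and (17) gives $\lambda m(v+F_\kappa(h_m))<q+\hat\kappa=\hat G$. By (16), $\lambda mV(\kappa)>q$.

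**Conclusion.** We have $\kappa=\theta\kappa_1+(1-\theta)\kappa_2$ with
$$\theta=\frac{q+4\sqrt q}{4q^2+4\sqrt q}=\frac{1+o(1)}{4q}.$$
By Theorem 5, on $I=[\kappa_1,\kappa_2]$,
$$r^\star\ge\frac q{\theta\hat v_1+\hat v_2}=\frac q{3/2+o(1)}=\big(\tfrac13-o(1)\big)\Lambda^{1/3}.$$
Finally, $\kappa_2/\kappa_1=1+O(1/q)$. ∎

**Proof of Remark 2.** Fix $m$ and $G$, and let $\varepsilon\to0$. The identities $S=W+A^\top SA-M$ and $\bar P=f(\bar P)-\Sigma$ give $S_{ii}=O(\varepsilon)$ for $i\le m$ and $\bar P_{mm}=O(\varepsilon)$. Hence $J^\circ\to0$, while $V$ is unchanged.

Next, append a decoupled unstable scalar loop satisfying (1), with both noise variances equal to $\varepsilon'$. This adds a term $\varepsilon'\tilde g$ to $g$ and cannot decrease $V$. By Lemma 2(a), sums of feasible trajectories are subsolutions. So $V$ increases by at most the value for $\varepsilon'\tilde g$ at price zero.

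Waiting $t$ slots and then requesting until reception bounds that value by $1/(\lambda_at)+O_t(\varepsilon')$. It therefore tends to zero with $\varepsilon'$, and the lower bound persists. ∎
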